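\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathbb X}

\title{A Contraction Proof of Differentially Private Consensus\\
for Multi-Agent Systems with a Constant Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the consensus and privacy theorems of Wang, Zong,
Wang, and Zhang for discrete-time integrators that exchange Laplace-perturbed
states with a common constant delay. The hypotheses are theirs. Consensus
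requires a fixed digraph with a spanning tree, an eventual small-gain
condition, and a gain--noise condition. The sensitivity bound requires
positive in-degrees and a similar small-gain condition. Our main step is an
explicit norm on history segments in which each step of the scalar delayed
recursion contracts, as one checks by completing a single square. After an
explicit noise term is subtracted from the state, one deterministic lemma
gives mean square weak, mean square strong, and almost sure strong consensus.
The same contraction bounds the sensitivity with more than twice the
previously certified general decay exponent, and we recover the rule for
meeting a prescribed infinite-horizon privacy budget.
\end{abstract}

\section{Introduction}

In a multi-agent system (MAS), agents reach agreement by repeatedly exchanging
states with their neighbors. The messages may arrive late \cite{OM}, and they
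may reveal the senders' initial data. Added noise limits this disclosure in
the sense of differential privacy \cite{DMNS}, but it also disturbs the
agreement. For delay-free networks the two requirements were reconciled in
\cite{HMD,NTC} with decaying noise, and in \cite{WKZ} with noise that may grow.

Wang, Zong, Wang, and Zhang \cite{WZWZ} treated delayed networks, where the
private datum of an agent is its whole initial history. They proved that
strong consensus and a prescribed infinite-horizon privacy level can be
attained together. Their method is a discrete counterpart of the resolvent
approach of \cite{ZLZ}. A two-parameter fundamental solution is estimated by
summing exponentially weighted Lyapunov inequalities and rearranging a double
sum. Variation of constants and the Toeplitz lemma then give mean square
consensus. Almost sure consensus takes a separate argument, with a delay-free
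comparison system, the Robbins--Siegmund theorem, and two more inductions along
Jordan chains. We know of no other proof.

This paper proves the same theorems without those steps. Its contributions are
the following.
\begin{itemize}
\item Under the small-gain condition of \cite{WZWZ}, we exhibit one norm in
which the scalar delayed recursion contracts for every admissible positive
gain (Lemma~\ref{lem:contract}). By convexity only the largest gain needs to be
checked, and there the calculation ends in a perfect square.
\item We derive all three consensus statements, under the gain--noise
conditions of \cite{WZWZ}, from one deterministic lemma in a Hilbert space
(Lemma~\ref{lem:network}). It is applied in $L^2$ for mean square convergence
and along sample paths for almost sure convergence.
\item Under the in-degree condition $\alpha_H>0$ of \cite{WZWZ}, recalled in
\eqref{eq:alphaH}, we obtain the sensitivity exponent $\alpha_H/2$. The general
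exponent certified in \cite{WZWZ} is below $\alpha_H/4$.
\end{itemize}

Several ingredients come from earlier work. Lyapunov functions that add
weighted squares of past increments are standard for asynchronous iterations.
Ours has the form used by Peng, Xu, Yan, and Yin \cite{PXYY}, and Hannah and
Yin \cite{HY} prove one-step linear rates with related functions. What we add
is the choice of weight and the resulting identity, which cover complex
eigenvalues and the whole gain range of \cite{WZWZ}. Removing the noise by a
change of variable is a familiar device in stochastic approximation: see
\cite{KC,WCK96} for summable noise and \cite{WCK97,BC,Chandak} for averaged
noise. The passage from sensitivity to privacy in Theorems~\ref{thm:dp} and
\ref{thm:design} is the argument of \cite{WZWZ} in condensed form. Another
version of \cite{WZWZ} also studies accuracy and colluding agents, which we do
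not address.

We write $\|\cdot\|$ for a Hilbert or operator norm, $\|\cdot\|_1$ for the
$\ell^1$ norm, $\mathbf 1_N$ for the all-ones vector, and
$u_+=\max\{u,0\}$. A matrix with $N$ columns acts blockwise on $N$-tuples of
vectors, so Kronecker products are omitted. Empty sums are zero.

\section{Preliminaries and problem formulation}

This section recalls the model of \cite{WZWZ} and states the two lemmas on
which the paper rests. They are proved in Appendices~\ref{app:A} and
\ref{app:B}.

\subsection{Graph theory}
The network is a digraph on $N\ge2$ agents with adjacency matrix $A=[a_{ij}]$,
where $a_{ij}\ge0$, $a_{ii}=0$, and $a_{ij}>0$ when Agent $i$ hears Agent $j$.
Put $\kappa_i=\sum_ja_{ij}$, $K=\operatorname{diag}(\kappa_1,\dots,\kappa_N)$,
and $L=K-A$, so that $L\mathbf 1_N=0$. If the graph contains a spanning tree,
then $\lambda_1=0$ is an algebraically simple eigenvalue of $L$, and the other
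eigenvalues $\lambda_2,\dots,\lambda_N$ have positive real parts \cite{RB}. In
that case there is a vector $\pi\in\R^N$ with $\pi^\top L=0$ and
$\pi^\top\mathbf 1_N=1$.

\subsection{Problem formulation}
Fix an integer delay $d\ge0$ and deterministic gains $c(k)\ge0$. Agent $i$ has
state $x_i(k)\in\R^n$, and the initial history $H=(x_i(r))_{i,\,-d\le r\le0}$
is deterministic. For $k\ge0$ the messages and updates are
\[
\theta_j(k)=x_j(k-d)+w_j(k),\qquad
x_i(k+1)=x_i(k)+c(k)\sum_{j}a_{ij}\bigl(\theta_j(k)-x_i(k-d)\bigr).
\]
All entries of all the vectors $w_j(k)$ are independent. Each entry of
$w_j(k)$ has the Laplace density $e^{-|u|/b_j(k)}/(2b_j(k))$, with a
deterministic scale $b_j(k)>0$. In stacked form,
\begin{equation}\label{eq:system}
x(k+1)=x(k)-c(k)Lx(k-d)+c(k)Aw(k).
\end{equation}
Let $\bar b(k)=\max_jb_j(k)$, $b_{\min}(k)=\min_jb_j(k)$, and
$\tau(k)=\sum_{s=0}^{k-1}c(s)$; thus $\tau(k)=0$ for $k\le0$. The vectors
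$Aw(k)$ are independent and centered, with
\begin{equation}\label{eq:variance}
\E\|Aw(k)\|^2\le C_w\bar b(k)^2,\qquad C_w=2nN\|A\|^2.
\end{equation}

\begin{definition}
System \eqref{eq:system} achieves \emph{mean square weak consensus} if, for
every $H$, all differences $x_i(k)-x_j(k)$ tend to zero in $L^2$. It achieves
\emph{mean square} (respectively, \emph{almost sure}) \emph{strong consensus}
if, for every $H$, all the $x_i(k)$ converge in $L^2$ (respectively, almost
surely) to one random vector $x^*\in\R^n$.
\end{definition}

\begin{definition}
Fix $\Delta_H>0$. Two histories are \emph{adjacent}, written $H^a\sim H^b$, if
they agree except at one agent $i$ and
$\sum_{r=-d}^0\|x_i^a(r)-x_i^b(r)\|_1\le\Delta_H$. For $0\le T\le\infty$, let
$P_H^T$ be the law of the transcript of all messages $\theta(k)$ up to time
$T$, on the product Borel $\sigma$-algebra. This transcript is
\emph{$\varepsilon$-differentially private} if
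\begin{equation}\label{eq:dp}
P_{H^a}^T(\mathcal O)\le e^{\varepsilon}P_{H^b}^T(\mathcal O)
\quad\text{for all }H^a\sim H^b\text{ and all measurable }\mathcal O.
\end{equation}
\end{definition}

\subsection{A contracting norm for delayed difference equations}
The small-gain condition of \cite{WZWZ} for a number $\lambda\in\C$ is that,
for some integer $k_0\ge0$,
\begin{equation}\label{eq:gain}
\bar c:=\sup_{k\ge k_0}c(k)<\infty,\qquad
\alpha:=2\operatorname{Re}\lambda-(2d+1)|\lambda|^2\bar c>0.
\end{equation}
Given \eqref{eq:gain}, define
\begin{equation}\label{eq:sigma}
\sigma:=1-d\bar c\alpha=|1-d\bar c\lambda|^2+d(d+1)\bar c^2|\lambda|^2.
\end{equation}
The first expression shows that $\sigma\le1$, and the second that $\sigma>0$.

Let $\X$ be a complex Hilbert space. We list a history segment
$Y=(y_0,\dots,y_d)\in\X^{d+1}$ from its newest entry to its oldest. One step of
the recursion $y(k+1)=y(k)-c\lambda y(k-d)$ is then the map
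\[
F_cY=(y_0-c\lambda y_d,\;y_0,\dots,y_{d-1}).
\]
Set
\begin{equation}\label{eq:V}
V(Y)=\sigma\|y_0\|^2+\sum_{j=0}^{d-1}(d-j)\|y_j-y_{j+1}\|^2 .
\end{equation}
This form is positive definite, so $\sqrt V$ is a norm.

\begin{lemma}\label{lem:contract}
Under \eqref{eq:gain}, $V(F_cY)\le(1-\alpha c)V(Y)$ for all $Y\in\X^{d+1}$ and
all $c\in[0,\bar c]$.
\end{lemma}

We write $o(c(k))$ for a vector of norm at most $c(k)\eta_k$, where
$\eta_k\to0$.

\begin{lemma}\label{lem:network}
Suppose that the graph contains a spanning tree, that \eqref{eq:gain} holds for
each of $\lambda_2,\dots,\lambda_N$, and that $\sum_kc(k)=\infty$. If
$z(k)\in\X^N$, $k\ge-d$, satisfies
\[
z(k+1)=z(k)-c(k)Lz(k-d)+o(c(k)),\qquad k\ge0,
\]
then $z_i(k)-z_j(k)\to0$ in $\X$ for all $i,j$.
\end{lemma}

\section{Consensus}

We treat weak consensus first and strong consensus second. Each proof subtracts
from $x(k)$ a process $v(k)\to0$ that absorbs the noise, and applies
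Lemma~\ref{lem:network} to the remainder. The labels (C1) and (C4) are those of
\cite{WZWZ}.

\begin{theorem}\label{thm:weak}
Suppose that the graph contains a spanning tree and that \eqref{eq:gain} holds
for each of $\lambda_2,\dots,\lambda_N$. If, for some $\varrho>0$,
\begin{equation}\tag{C1}
\sum_{k=0}^\infty c(k)=\infty,\qquad
\lim_{k\to\infty}\sum_{s=0}^{k-1}
e^{-\varrho(\tau(k)-\tau(s+1))}c(s)^2\bar b(s)^2=0,
\end{equation}
then \eqref{eq:system} achieves mean square weak consensus.
\end{theorem}

\begin{proof}
Let $v(k)=0$ for $k\le0$ and $v(k+1)=e^{-\varrho c(k)/2}v(k)+c(k)Aw(k)$ for
$k\ge0$. By independence, \eqref{eq:variance}, and (C1),
\[
\E\|v(k)\|^2\le C_w\sum_{s=0}^{k-1}
e^{-\varrho(\tau(k)-\tau(s+1))}c(s)^2\bar b(s)^2\longrightarrow0.
\]
The difference $z=x-v$ satisfies
\[
z(k+1)=z(k)-c(k)Lz(k-d)+\bigl(1-e^{-\varrho c(k)/2}\bigr)v(k)-c(k)Lv(k-d).
\]
Since $0\le1-e^{-u}\le u$ for $u\ge0$, the last two terms are $o(c(k))$ in
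$L^2$. Lemma~\ref{lem:network} with $\X=L^2(\Omega;\C^n)$ gives
$z_i(k)-z_j(k)\to0$ in $L^2$. The same then holds for $x=z+v$.
\end{proof}

\begin{remark}
Theorem 3.1 of \cite{WZWZ} assumes (C1) with a particular rate
$\varrho=\varrho_0$ taken from its resolvent estimate, so it is contained in
Theorem~\ref{thm:weak}. The next result is Theorem 3.6 of \cite{WZWZ}.
\end{remark}

\begin{theorem}\label{thm:strong}
Suppose that the graph contains a spanning tree and that \eqref{eq:gain} holds
for each of $\lambda_2,\dots,\lambda_N$. If
\begin{equation}\tag{C4}
\sum_{k=0}^\infty c(k)=\infty,\qquad
\sum_{k=0}^\infty c(k)^2\bar b(k)^2<\infty,
\end{equation}
then \eqref{eq:system} achieves mean square and almost sure strong consensus,
with limit $x^*=\pi^\top x(0)+\sum_{s\ge0}c(s)\pi^\top Aw(s)$.
\end{theorem}

\begin{proof}
A series of independent centered random variables with summable variances
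converges in $L^2$ and, by Kolmogorov's theorem, almost surely
\cite[Section 22]{Bill}. By \eqref{eq:variance} and (C4), the tails
\[
v(k)=-\sum_{s\ge\max\{k,0\}}c(s)Aw(s)
\]
are therefore well defined and tend to zero in both senses. For $k\ge0$ we have
$v(k+1)-v(k)=c(k)Aw(k)$, so $z=x-v$ satisfies
\begin{equation}\label{eq:z}
z(k+1)=z(k)-c(k)Lz(k-d)-c(k)Lv(k-d).
\end{equation}
Apply Lemma~\ref{lem:network} once with $\X=L^2(\Omega;\C^n)$, and once with
$\X=\C^n$ on each sample path where $v(k)\to0$. It gives $z_i(k)-z_j(k)\to0$ in
both senses. Since $\pi^\top L=0$, equation \eqref{eq:z} also gives
$\pi^\top z(k)=\pi^\top z(0)=x^*\in L^2$. Hence
\[
x_i(k)-x^*=v_i(k)+\sum_j\pi_j\bigl(z_i(k)-z_j(k)\bigr)\longrightarrow0
\]
in $L^2$ and almost surely.
\end{proof}

\section{Privacy analysis}

The history and the messages determine the states. For a deterministic message
sequence $\vartheta$, let $x^{H,\vartheta}$ start from $H$ and obey
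\begin{equation}\label{eq:reconstruct}
x^{H,\vartheta}(t+1)=x^{H,\vartheta}(t)-c(t)Kx^{H,\vartheta}(t-d)
+c(t)A\vartheta(t),\qquad t\ge0.
\end{equation}
Then $x=x^{H,\theta}$, and $x^{H,\vartheta}(t)$ involves only messages before
time $t$.

\begin{definition}
The \emph{sensitivity} at time $k\ge0$ is
\[
S(k)=\sup_{H^a\sim H^b}\,\sup_\vartheta
\bigl\|x^{H^a,\vartheta}(k-d)-x^{H^b,\vartheta}(k-d)\bigr\|_1 .
\]
\end{definition}

For $1\le i\le N$ and $-d\le r\le0$, let $g_{i,r}$ solve
\begin{equation}\label{eq:g}
g(t+1)=g(t)-c(t)\kappa_i\,g(t-d),\qquad t\ge0,
\end{equation}
with initial history equal to $1$ at time $r$ and $0$ elsewhere. Write
$G_{i,r}(t)=(g_{i,r}(t),\dots,g_{i,r}(t-d))$.

\begin{theorem}\label{thm:sens}
For all gains and all $k\ge0$,
\begin{equation}\label{eq:exact}
S(k)=\Delta_H\max_{i,r}|g_{i,r}(k-d)|.
\end{equation}
Suppose in addition that, for some $k_0\ge0$,
$\bar c=\sup_{k\ge k_0}c(k)<\infty$ and
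\begin{equation}\label{eq:alphaH}
\alpha_H:=\min_i\bigl\{2\kappa_i-(2d+1)\kappa_i^2\bar c\bigr\}>0.
\end{equation}
Let $\sigma_i$ and $V_i$ be given by \eqref{eq:sigma} and \eqref{eq:V} with
$\lambda=\kappa_i$. Then
\begin{equation}\label{eq:S}
S(k)\le M\Delta_H\,e^{-\rho_H\tau(k-d)},\qquad k\ge0,
\end{equation}
holds with
\[
\rho_H=\frac{\alpha_H}{2},\qquad
M=\max_{i,r}\ \max_{0\le t\le k_0}
\Bigl(e^{\alpha_H\tau(t)}V_i(G_{i,r}(t))/\sigma_i\Bigr)^{1/2}\ge1 .
\]
\end{theorem}

\begin{proof}
Let $H^a\sim H^b$ differ at Agent $i$, and put
$\xi=x^{H^a,\vartheta}-x^{H^b,\vartheta}$. Since $K$ is diagonal,
\eqref{eq:reconstruct} shows that $\xi_j=0$ for $j\ne i$ and that $\xi_i$ solves
\eqref{eq:g}. Thus $\xi_i(t)=\sum_rg_{i,r}(t)\xi_i(r)$. This gives the upper
bound in \eqref{eq:exact}, and changing a single history entry by $\Delta_H$
attains it.

Let $q(t)=e^{\alpha_H\tau(t)}V_i(G_{i,r}(t))/\sigma_i$. By
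Lemma~\ref{lem:contract} and $1-u\le e^{-u}$, the sequence $q(t)$ is
nonincreasing for $t\ge k_0$. Hence
$e^{\alpha_H\tau(t)}|g_{i,r}(t)|^2\le q(t)\le M^2$ for all $t\ge0$. Taking
$t=r=0$ shows that $M\ge1$. For $t<0$ we have $|g_{i,r}(t)|\le1$ and
$\tau(t)=0$. Now \eqref{eq:S} follows from \eqref{eq:exact}.
\end{proof}

\begin{remark}
In \cite{WZWZ} the exponent is $\frac12\min_i\eta_i$, where the condition on
$\eta_i>0$ forces $C_0\eta_i<2\kappa_i-(2d+1)\kappa_i^2\bar c$ with $C_0\ge2$.
That exponent is therefore below $\alpha_H/4$. We do not claim that our $M$ is
always the smaller prefactor, but nothing is lost. By \eqref{eq:exact}, any
prefactor valid for the $g_{i,r}$ at a given exponent is valid for $S/\Delta_H$.
Moreover, if $\sum_kc(k)=\infty$ and $0<\rho<\alpha_H/2$, the least valid
prefactor $\sup_ke^{\rho\tau(k-d)}S(k)/\Delta_H$ is a computable finite maximum.
Indeed, the term $k=0$ equals $1$, and the terms are below $1$ once
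$Me^{-(\alpha_H/2-\rho)\tau(k-d)}<1$.
\end{remark}

The sensitivities control the privacy loss over any horizon.

\begin{theorem}\label{thm:dp}
For $0\le T\le\infty$, the transcript up to time $T$ is
$\varepsilon(T)$-differentially private whenever
$\varepsilon(T):=\sum_{k=0}^TS(k)/b_{\min}(k)$ is finite.
\end{theorem}

\begin{proof}
Given the earlier messages, $\theta(k)$ is the independent noise $w(k)$ shifted
by $x^{H,\theta}(k-d)$. For finite $T$, the law $P_H^T$ therefore has density
\[
p_H(\vartheta)=\prod_{k=0}^T\prod_{j=1}^N(2b_j(k))^{-n}
\exp\Bigl(-\|\vartheta_j(k)-x_j^{H,\vartheta}(k-d)\|_1/b_j(k)\Bigr).
\]
The triangle inequality gives $p_{H^a}\le e^{\varepsilon(T)}p_{H^b}$ for
$H^a\sim H^b$, and integration gives \eqref{eq:dp}. For $T=\infty$, the events
satisfying \eqref{eq:dp} with $\varepsilon=\varepsilon(\infty)$ form a monotone
class that contains the algebra of finite-horizon events. By the monotone class
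theorem \cite[Section 3]{Bill}, it contains the $\sigma$-algebra they generate.
\end{proof}

We now choose the noise level for a given budget.

\begin{theorem}\label{thm:design}
Let $a_1,a_2,\underline b>0$, $0<\beta\le1$, $\gamma\ge0$, and
\begin{equation}\label{eq:design}
c(k)=a_1(k+a_2)^{-\beta},\qquad b_j(k)=\underline b\,(k+a_2)^\gamma .
\end{equation}
Suppose that \eqref{eq:S} holds with some $M\ge1$ and $\rho_H>0$, and that
$\rho_Ha_1+\gamma>1$ if $\beta=1$. Define
\[
J=\begin{cases}
\dfrac{a_2^{1-\gamma}}{\rho_Ha_1+\gamma-1},&\beta=1,\\[3mm]
\dfrac{e^{u_0}\mu^{-p}}{1-\beta}\displaystyle\int_{u_0}^\infty u^{p-1}e^{-u}\,du,
&\beta<1,
\end{cases}
\]
where $\mu=\rho_Ha_1/(1-\beta)$, $p=(1-\gamma)/(1-\beta)$, and
$u_0=\mu a_2^{1-\beta}$. Then
\[
\varepsilon(\infty)\le\frac{\mathcal B}{\underline b},\qquad
\mathcal B:=\Delta_H\Bigl(\sum_{k=0}^d(k+a_2)^{-\gamma}+MJ\Bigr)<\infty .
\]
For any $\epsilon^\star>0$, the choice
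$\underline b\ge\mathcal B/\epsilon^\star$ thus makes the infinite transcript
$\epsilon^\star$-differentially private.
\end{theorem}

\begin{proof}
By \eqref{eq:exact}, $S(k)=\Delta_H$ for $k\le d$. For $t\ge a_2$ consider the
decreasing function
\[
f(t)=t^{-\gamma}\exp\Bigl(-\rho_Ha_1\int_{a_2}^ts^{-\beta}\,ds\Bigr).
\]
For $m\ge1$ we have $\tau(m)\ge a_1\int_{a_2}^{m+a_2}s^{-\beta}ds$ and
$b_{\min}(m+d)\ge\underline b(m+a_2)^\gamma$. Hence
\[
\sum_{k>d}\frac{S(k)}{b_{\min}(k)}
\le\frac{M\Delta_H}{\underline b}\sum_{m\ge1}f(m+a_2)
\le\frac{M\Delta_H}{\underline b}\int_{a_2}^\infty f(t)\,dt .
\]
The last integral equals $J$. For $\beta=1$ this holds because
$f(t)=a_2^{\rho_Ha_1}t^{-\rho_Ha_1-\gamma}$, and for $\beta<1$ it follows from
the substitution $u=\mu t^{1-\beta}$. Theorem~\ref{thm:dp} finishes the proof.
\end{proof}

Combining the two analyses gives the joint guarantee of \cite{WZWZ}.

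\begin{corollary}\label{cor:joint}
Suppose that the graph contains a spanning tree and that every $\kappa_i$ is
positive. Use \eqref{eq:design} with $\frac12<\beta\le1$ and
$0\le\gamma<\beta-\frac12$. Then there are $M\ge1$ and $\rho_H>0$ satisfying
\eqref{eq:S}. Fix any such pair, and assume $\rho_Ha_1+\gamma>1$ if $\beta=1$.
If $\epsilon^\star>0$ and $\underline b\ge\mathcal B/\epsilon^\star$, then
\eqref{eq:system} achieves mean square and almost sure strong consensus, and
its infinite transcript is $\epsilon^\star$-differentially private.
\end{corollary}

\begin{proof}
The gains tend to zero, so a large $k_0$ gives \eqref{eq:alphaH}, as well as
\eqref{eq:gain} for $\lambda_2,\dots,\lambda_N$. Condition (C4) holds because
$\beta\le1$ and $2(\beta-\gamma)>1$. Apply Theorems~\ref{thm:sens},
\ref{thm:strong}, and \ref{thm:design}.
\end{proof}

\section{Example}

We evaluate the constants for the network simulated in \cite{WZWZ}. It has five
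agents, and Agent $i$ hears Agents $i-1$ and $i-2$ (modulo $5$) with weight
$\frac12$ each. The parameters are $d=1$, $c(k)=20/(k+100)$,
$b_j(k)=0.27(k+100)^{0.05}$, $\Delta_H=0.05$, and $\epsilon^\star=4$.

With $k_0=0$ we have $\kappa_i=1$, $\bar c=0.2$, $\alpha_H=1.4$, and
$V_i(y_0,y_1)=0.72|y_0|^2+|y_0-y_1|^2$. Theorem~\ref{thm:sens} gives
$\rho_H=0.7$ and $M=\sqrt{1.72/0.72}<1.55$. Since $100^{-0.05}<0.8$,
\[
\varepsilon(\infty)\le\frac{\mathcal B}{\underline b}
\le\frac{0.05}{0.27}\Bigl(1.6+\frac{1.55\cdot80}{13.05}\Bigr)<2.1<\epsilon^\star .
\]
Corollary~\ref{cor:joint} therefore certifies strong consensus and the required
privacy level from the general constants. The smaller bound of about $1.24$ in
\cite{WZWZ} uses an additional argument tailored to this example.

\section{Conclusion}

For a fixed graph and a common constant delay, the consensus and sensitivity
theorems of \cite{WZWZ} follow, under their original hypotheses, from a one-step
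contraction on history segments. The consensus proofs use probability only to
show that an explicit sum of independent vectors tends to zero. Our reduction
to scalar equations relies on having one Laplacian and one delay. Whether a
similar norm exists for switching graphs or link-dependent delays is not
settled here.

\appendix

\section{Proof of Lemma~\ref{lem:contract}}\label{app:A}

Fix $Y$, and put $\delta=-c\lambda y_d$ and
$D=\sum_{j=0}^{d-1}\|y_j-y_{j+1}\|^2$. Passing from $Y$ to $F_cY$ introduces the
increment $\delta$ with weight $d$ and lowers the weight of each old increment
by one. Thus
\[
R(c):=V(F_cY)-(1-\alpha c)V(Y)
=2\sigma\operatorname{Re}\langle y_0,\delta\rangle+(\sigma+d)\|\delta\|^2-D
+\alpha cV(Y).
\]
The function $R$ is convex in $c$, and $R(0)=-D\le0$. It is therefore enough to
show that $R(\bar c)\le0$, and we take $c=\bar c$ from now on.

If $d=0$, then $R(\bar c)=0$, because $|1-\bar c\lambda|^2=1-\alpha\bar c$. Let
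$d\ge1$. We use the four facts
\[
d\alpha\bar c=1-\sigma,\qquad 0<\sigma\le1,\qquad
V(Y)\le\sigma\|y_0\|^2+dD,\qquad \|y_0-y_d\|^2\le dD,
\]
the last by the Cauchy--Schwarz inequality. They give
\begin{align*}
d\,R(\bar c)
&\le2\sigma\operatorname{Re}\langle y_0,d\delta\rangle+d(d+1)\|\delta\|^2
+\sigma(1-\sigma)\|y_0\|^2-\sigma dD\\
&\le2\sigma\operatorname{Re}\langle y_0,d\delta\rangle+d(d+1)\|\delta\|^2
+\sigma(1-\sigma)\|y_0\|^2-\sigma\|y_0-y_d\|^2\\
&=-\sigma^2\|y_0\|^2+2\sigma\operatorname{Re}\langle y_0,y_d+d\delta\rangle
-\bigl[\sigma\|y_d\|^2-d(d+1)\|\delta\|^2\bigr].
\end{align*}
By \eqref{eq:sigma}, the bracket equals
$|1-d\bar c\lambda|^2\|y_d\|^2=\|y_d+d\delta\|^2$. Hence
\[
d\,R(\bar c)\le-\|\sigma y_0-y_d-d\delta\|^2\le0,
\]
as required.\qed

\section{Proof of Lemma~\ref{lem:network}}\label{app:B}

We first show that, if $\lambda$ satisfies \eqref{eq:gain}, then for sequences in
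$\X$,
\begin{equation}\label{eq:scalar}
y(k+1)=y(k)-c(k)\lambda y(k-d)+o(c(k))
\quad\Longrightarrow\quad y(k)\to0 .
\end{equation}
Let $p_k=V(y(k),\dots,y(k-d))^{1/2}$. Lemma~\ref{lem:contract} implies
$\alpha\bar c\le1$, and $\sqrt{1-u}\le1-u/2$ on $[0,1]$. A perturbation $e$ of the
newest entry has norm $V(e,0,\dots,0)^{1/2}=\sqrt{\sigma+d}\,\|e\|$. So the lemma
and the triangle inequality give, for $k\ge k_0$,
\[
p_{k+1}\le\bigl(1-\tfrac12\alpha c(k)\bigr)p_k+o(c(k)).
\]
Fix $\eta>0$. For all large $k$ the last term is at most
$\frac12\alpha c(k)\eta$, and then
\[
(p_{k+1}-\eta)_+\le\bigl(1-\tfrac12\alpha c(k)\bigr)(p_k-\eta)_+ .
\]
Since $\sum_kc(k)=\infty$, we get $\limsup_kp_k\le\eta$. Hence $p_k\to0$, and
$\sigma\|y(k)\|^2\le p_k^2$ proves \eqref{eq:scalar}.

By Schur triangularization, started from the eigenvector $\mathbf 1_N$, there
is a unitary matrix $U$ with first column $\mathbf 1_N/\sqrt N$ such that
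$U^*LU=[t_{ij}]$ is upper triangular with diagonal
$0,\lambda_2,\dots,\lambda_N$. The components of $y=U^*z$ satisfy
\[
y_i(k+1)=y_i(k)-c(k)\lambda_iy_i(k-d)-c(k)\sum_{j>i}t_{ij}y_j(k-d)+o(c(k)).
\]
Let $i\ge2$. If $y_j(k)\to0$ for all $j>i$, the coupling term is $o(c(k))$, and
\eqref{eq:scalar} gives $y_i(k)\to0$. Descending from $i=N$, we find that
$y_2(k),\dots,y_N(k)$ all tend to zero. The first column of $U$ is constant, so
\[
z_i(k)-z_j(k)=\sum_{m=2}^N(U_{im}-U_{jm})\,y_m(k)\longrightarrow0,
\]
as required.\qed

\begin{thebibliography}{99}

\bibitem{Bill} P. Billingsley, \emph{Probability and Measure}, 3rd ed., Wiley,
1995.

\bibitem{BC} M. Bravo and R. Cominetti, Stochastic fixed-point iterations for
nonexpansive maps: Convergence and error bounds, \emph{SIAM J. Control Optim.},
62 (2024), pp.~191--219.

\bibitem{Chandak} S. Chandak, Concentration and mean-square bounds for
contractive stochastic approximation: A unified elementary approach,
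arXiv:2607.17595, 2026.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, Calibrating noise
to sensitivity in private data analysis, in \emph{Theory of Cryptography},
Springer, 2006, pp.~265--284.

\bibitem{HY} R. Hannah and W. Yin, More iterations per second, same quality --
why asynchronous algorithms may drastically outperform traditional ones,
arXiv:1708.05136, 2017.

\bibitem{HMD} Z. Huang, S. Mitra, and G. Dullerud, Differentially private
iterative synchronous consensus, in \emph{Proc. ACM Workshop on Privacy in the
Electronic Society}, 2012, pp.~81--90.

\bibitem{KC} H. J. Kushner and D. S. Clark, \emph{Stochastic Approximation
Methods for Constrained and Unconstrained Systems}, Springer, 1978.

\bibitem{NTC} E. Nozari, P. Tallapragada, and J. Cort\'es, Differentially
private average consensus: Obstructions, trade-offs, and optimal algorithm
design, \emph{Automatica}, 81 (2017), pp.~221--231.

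\bibitem{OM} R. Olfati-Saber and R. M. Murray, Consensus problems in networks of
agents with switching topology and time-delays, \emph{IEEE Trans. Automat.
Control}, 49 (2004), pp.~1520--1533.

\bibitem{PXYY} Z. Peng, Y. Xu, M. Yan, and W. Yin, ARock: An algorithmic
framework for asynchronous parallel coordinate updates, \emph{SIAM J. Sci.
Comput.}, 38 (2016), pp.~A2851--A2879; arXiv:1506.02396.

\bibitem{RB} W. Ren and R. W. Beard, Consensus seeking in multiagent systems
under dynamically changing interaction topologies, \emph{IEEE Trans. Automat.
Control}, 50 (2005), pp.~655--661.

\bibitem{WCK96} I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, Equivalent
necessary and sufficient conditions on noise sequences for stochastic
approximation algorithms, \emph{Adv. Appl. Probab.}, 28 (1996), pp.~784--801.

\bibitem{WCK97} I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, Weighted
averaging and stochastic approximation, \emph{Math. Control Signals Systems},
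10 (1997), pp.~41--60.

\bibitem{WKZ} J. Wang, J. Ke, and J.-F. Zhang, Differentially private bipartite
consensus over signed networks with time-varying noises, \emph{IEEE Trans.
Automat. Control}, 69 (2024); arXiv:2212.11479.

\bibitem{WZWZ} M.-Y. Wang, X. Zong, J. Wang, and J.-F. Zhang, Differentially
private consensus for time-delay multi-agent systems, arXiv:2606.15135, 2026.
Another version is titled \emph{Differential privacy of initial histories in
multi-agent consensus with communication delays}.

\bibitem{ZLZ} X. Zong, T. Li, and J.-F. Zhang, Consensus conditions of
continuous-time multi-agent systems with time-delays and measurement noises,
\emph{Automatica}, 99 (2019), pp.~412--419; arXiv:1602.00069.

\end{thebibliography}
\end{document}
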